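# Easier Problems Can Take Polynomially Longer for the Discretized Pursuit Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We ask whether the pursuit algorithm learns at least as fast when its best action is improved and its other actions are made worse. For the continuous version, at the step sizes prescribed by the finite time theory, such a change alters the error by at most a constant factor. For the discretized version the answer is no. With $r$ actions, it converges in $O(r^{3/2}\ln r)$ iterations when all inferior actions are equally good. If all but one of them are made worthless, it needs order $r^2$ iterations, however its resolution is retuned. This slowdown by $\sqrt r$ is the largest possible, up to logarithms. We also find the convergence exponent for a two-parameter family of environments. It has three phases, and it jumps under perturbations of the reward probabilities that tend to zero.**

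## I. Introduction

A learning automaton chooses repeatedly among $r$ actions with unknown reward probabilities and tries to settle on the best one [1]. The pursuit algorithm [2] shifts probability toward the *leader*, the action whose estimated reward is highest. Its discretized version [3] moves in fixed steps and stops when some action has probability one.

Rajaraman and Sastry [4] bounded the running times of both versions in terms of the *size* of the problem, the gap between the two largest reward probabilities. Their bound for the discretized version levels off as the allowed error decreases, at a value of order $r^2\ln r$. Martin and Tilak [5] found a gap in the underlying convergence argument, and Zhang *et al.* [6], [7] gave new convergence and finite time analyses of the discretized version. Poor performance with many actions has also motivated hierarchical schemes [8].

These analyses give sufficient numbers of iterations. To our knowledge, none examines the premise behind the notion of size: *is an easier problem actually learned faster?* In classical selection theory, the least favorable problem of a given size is a slippage configuration, in which all inferior actions tie for second place [9].

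We show that, for the discretized algorithm, the slippage configuration is within a factor $O(\sqrt{\ln r})$ of the *most* favorable problem in the class defined below. Making it easier can slow the algorithm by a factor $r^{1/2-o(1)}$, and the exponent $1/2$ is sharp. The reason is that the stopping time is set by the largest amount of probability given to any one wrong action. Many good rivals divide that probability among themselves, whereas a lone rival collects all of it. With $r^a$ rivals spread over an interval of width about $r^{-b}$, we show that the convergence exponent is $3/2$, $2-a$ or $2$, according to the position of $(a,b)$.

One ingredient is borrowed from the analysis of greedy selection by Li, Fan and Hong [10]: an inferior action is charged for the time its running mean spends above a boundary. Here the boundary must at first be maintained by the inferior actions themselves, and their sampling rates depend on the whole history of the lead.

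Section II states the problem. Section III treats the continuous version as a baseline, and Section IV proves the bounds for the discretized version. Section V derives the slowdown and the three phases, and Section VI concludes.

## II. Problem Formulation

### A. Learning Automata

For the analysis, label the actions so that their reward probabilities satisfy $d_1>d_2\ge\dots\ge d_r$. The successive reactions to action $j$ are read from a *tape* $\beta_{j,1},\beta_{j,2},\dots$ of Bernoulli$(d_j)$ variables. All tape entries are independent.

Each action is first tried $n_0\ge1$ times, and $p_j(0)=1/r$. Let $Y_j(k)$ count the reactions to $j$ before instant $k$, including the initial ones, and let $\hat d_j(k)$ be their mean. The leader $M(k)$ is an action attaining
$$H(k)=\max_j\hat d_j(k).$$
Ties may be broken by any rule, possibly randomized, that uses only the past. At instant $k$ an action is selected according to $\mathbf p(k)$, and $\mathbf p(k+1)$ is computed from $\mathbf p(k)$ and $M(k)$. As in [4], $\mathrm{error}(k)=1-p_1(k)$.

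### B. Problem Formulation

Fix $\theta_0>0$. Let $\Omega$ be the class of problems $\pi=(d_1,\dots,d_r)$ with
$$d_2\ge\theta_0,\qquad d_2+\theta_0\le d_1\le1-\theta_0. \tag{2.1}$$
Some of the upper bounds also use the condition
$$d_2\le\frac1{n_0+1}-\theta_0. \tag{2.2}$$
It says that one reward, following $n_0$ penalties, lifts an estimate clearly above $d_2$. It is assumed only where stated.

*Definition 2.1:* A problem $\pi'$ is *easier* than $\pi$ if $d_1'\ge d_1$ and $d_j'\le d_j$ for all $j\ge2$.

Our aim is to compare the running times on such pairs. Write
$$\Delta_j=d_2-d_j,\qquad D=\sum_{j\ge2}d_j,\qquad \lambda=\lceil\ln r\rceil,\qquad k_1=\lceil16r\lambda/\theta_0^2\rceil .$$

*Remark 2.1:* We fix a confidence parameter $0<\delta\le\theta_0^{2n_0}/2$ and take $r$ sufficiently large. The positive constants $c,C$ depend only on $\theta_0,n_0,\delta$ and may change between occurrences. The abbreviation *whp* means with probability tending to one as $r\to\infty$, uniformly in the problem, the step size and the tie rule.

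## III. Pursuit Algorithm: Continuous Case

### A. The Pursuit Algorithm

Algorithm CPursuit, with step size $\mu$, uses the update
$$\mathbf p(k+1)=(1-\mu)\mathbf p(k)+\mu\,\mathbf e_{M(k)},$$
where $\mathbf e_j$ is the $j$-th unit vector.

### B. Analysis of Algorithm CPursuit

This subsection follows the argument of [4], with the uniformity in time called for in [5]. Let $k_0$ be the first instant from which $\hat d_1$ stays above $d_1-\theta_0/2$.

*Lemma 3.1:* For either version of the algorithm, suppose that $p_j(k)\ge1/(2r)$ for all $j$ and all $k\le k_1$. Then whp $M(k)=1$ for all $k\ge k_1$. Moreover, there is a deterministic $t_0\in[r,Cr]$ with $\mathrm{Prob}\{k_0\le t_0\}\ge1-\delta/2$.

*Proof:* By Chernoff's bound, whp every action is selected at least $4\lambda/\theta_0^2$ times before $k_1$. By Hoeffding's inequality [11], the probability that the running mean of a given tape deviates by $\theta_0/2$ at some index at least $v$ is at most $Ce^{-v\theta_0^2/2}$. A union bound over the actions gives the first claim.

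For the second, choose a constant $v$ that makes this last probability at most $\delta/4$. Then choose $t_0$ so that action 1 is selected $v$ times before $t_0$ with probability at least $1-\delta/4$. □

*Theorem 3.1:* Let $\pi\in\Omega$ and $0<\mu\le1-2^{-1/k_1}$. Under CPursuit, whp,
$$\tfrac12(1-\mu)^k\le\mathrm{error}(k)\le2(1-\mu)^k\qquad\text{for all }k.$$

*Proof:* We always have $p_j(k)\ge(1-\mu)^k/r$. This gives both the lower bound and the hypothesis of Lemma 3.1. By that lemma, whp $\mathrm{error}(k)\le(1-\mu)^{k-k_1}\le2(1-\mu)^k$. □

At these step sizes, therefore, all problems in $\Omega$ have the same learning curve to within a factor of four.

## IV. Pursuit Algorithm: Discrete Case

Algorithm DPursuit has an integer resolution $n$ (denoted $n_L$ in [4]) and step $\tau=1/(rn)$. It sets
$$p_j(k+1)=\max\{p_j(k)-\tau,0\}\qquad(j\ne M(k))$$
and gives the remaining probability to $M(k)$. It stops when some probability equals one.

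Let $T$ be the stopping time if the algorithm stops at action 1, and let $T=\infty$ otherwise. Define
$$K=K(\pi,n)=\inf\{k:\mathrm{Prob}\{T\le k\}\ge1-\delta\}.$$
Unless stated otherwise, we assume
$$2k_1\le n\le r^2/\lambda. \tag{4.1}$$
This range contains the resolution prescribed in [4] for size $\theta_0$, which has order $r\ln r$.

### A. Analysis of Algorithm DPursuit

Four lemmas precede the main results. Let $L_j(k)$ be the number of instants before $k$ at which $j$ leads.

*Lemma 4.1:* For every resolution $n\ge1$ and every $k\le n$,
$$p_j(k)=\Big(1-\frac kn\Big)\frac1r+\frac{L_j(k)}n, \tag{4.2}$$
and $T\ge n+rL_j(k)$ for all $j\ge2$. Under (4.1), whp,
$$T=n+r\max_{j\ge2}L_j(k_1). \tag{4.3}$$

*Proof:* No probability reaches zero before instant $n$. Until then, each update subtracts $\tau$ from every action and adds $r\tau=1/n$ to the leader. This gives (4.2), which can be written as $p_j(k)=\tau(n-k+rL_j(k))$. A probability falls by at most $\tau$ per step, so the lower bound on $T$ follows.

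Under (4.1), Lemma 3.1 applies. Hence whp every inferior action loses exactly $\tau$ per step from $k_1$ until it reaches zero, which gives (4.3). □

By (4.2), the selection at instant $k\le n$ can be generated as follows. With probability $1-k/n$, select an independent uniform action $J_k$. Otherwise, select the leader of a uniformly chosen earlier instant.

Define
$$\rho_j(k)=\frac1r+\frac{L_j(k)}n,\qquad Z_j(v)=\sum_{i\le v}(\beta_{j,i}-d_j).$$
For $k\le k_1$, the rate $\rho_j(k)$ is nondecreasing, lies in $[1/r,1]$, and satisfies $\rho_j(k)/2\le p_j(k)\le\rho_j(k)$.

*Lemma 4.2:* Whp the following hold for every action $j$.

(a) For $k<k'\le k_1$ and $P=\sum_{k\le t<k'}p_j(t)$,
$$P/2-5\lambda\le Y_j(k')-Y_j(k)\le2P+5\lambda.$$

(b) For $0\le v<v'\le k_1+n_0$, we have $|Z_j(v')-Z_j(v)|\le2\sqrt{\lambda(v'-v)}$.

(c) If $k\le k_1$ and $|\hat d_j(k)-d_j|\ge x>0$, then $L_j(k)+1\le C\sqrt{n\lambda}/x$. In particular, $j$ leads with $\hat d_j\ge d_j+x$ at no more than $C\sqrt{n\lambda}/x$ instants up to $k_1$.

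*Proof:* An indicator $\xi$ with conditional mean $p$ satisfies $Ee^{\xi-2p}\le1$ and $Ee^{p/2-\xi}\le1$. Each inequality in (a) therefore fails with probability at most $e^{-5\lambda}$, and a union bound proves (a). Part (b) follows in the same way from Hoeffding's inequality.

For (c), part (b) gives $Y_j(k)\le4\lambda/x^2$. On the other hand, (4.2) and (a) give
$$Y_j(k)\ge \frac{L_j(k)(L_j(k)-1)}{4n}-5\lambda.$$
Comparing the two bounds proves (c). □

For $j\ge2$, let $I_j$ indicate that the running mean of tape $j$ ever reaches $d_2$. Running means form a nonnegative reverse martingale, so the maximal inequality gives
$$EI_j\le d_j/d_2. \tag{4.4}$$

Call an action *dormant* if its initial reactions were all zero and it has not been selected since. An *arrival* occurs when a dormant action is selected and rewarded. Its estimate then becomes $1/(n_0+1)$.

*Lemma 4.3:* Let $B$ be a set of inferior actions with $D_B=\sum_{j\in B}d_j\ge\lambda$. Whp no dormant action ever leads, and at every instant before $2t_0$ the conditional probability of an arrival from $B$ is at least $cD_B/r$.

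*Proof:* With probability at least $1-e^{-D_B}$, some initial estimate is positive. Then $H$ stays positive, so an action with estimate zero never leads. Such an action can be selected only as $J_k$.

Sum $d_j$ over those $j\in B$ whose initial estimate is zero and which differ from $J_k$ for all $k<2t_0$. This sum has mean at least $cD_B$. Its variance is at most $D_B$, because the indicators have nonpositive covariances. Chebyshev's inequality and $p_j\ge1/(2r)$ finish the proof. □

Failure of the conclusion of Lemma 4.3 can be recognized from the past. When we apply conditional probability bounds below, we stop at the first such failure.

We also need two standard gambler's ruin estimates (cf. [12, Sec. 5.1]). Let $Z$ be a centered Bernoulli walk with parameter in $[\theta_0/2,1-\theta_0]$. There is a constant $c_0>0$ such that, for $b>0$ and integers $w,Q\ge1$,
$$\mathrm{Prob}\{Z(v)<b\text{ for all }v\le w\}\le C(b+1)/\sqrt w, \tag{4.5}$$
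$$\mathrm{Prob}\{Z(v)\ge c_0\sqrt w\text{ for all }w\le v\le Qw\}\ge c/\sqrt Q. \tag{4.6}$$

For (4.5), stop the walk on leaving $(-\sqrt w,b)$. Optional stopping bounds the probability of the lower exit by $(b+1)/\sqrt w$ and the mean exit time by $C(b+1)\sqrt w$.

For (4.6), we have $Z(w)\ge2c_0\sqrt w$ with probability at least $c$. From there, the walk gains $\sqrt{Qw}$ before losing $c_0\sqrt w$ with probability at least $c/\sqrt Q$. By Kolmogorov's inequality, with probability at least $3/4$ it does not lose this gain in the next $Qw$ steps.

An overestimated action tends to lead and hence to be sampled faster, which shortens its period of overestimation. The next lemma limits this effect.

*Lemma 4.4:* Let $\sigma$ be a stopping time, and let $j$ be an action determined at $\sigma$ with $d_j\ge\theta_0/2$. Put $z(k)=Z_j(Y_j(k))$. Suppose that $z(\sigma)\ge\theta_0$, that $u\ge\lambda$ is an integer, and that $\sigma+\lambda^9u\le k_1$. Then, conditionally on the past, whp there are $u$ consecutive instants in $[\sigma,\sigma+\lambda^9u)$ at which
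$$z(k)\ge c\sqrt{1+u\rho_j(k)}. \tag{4.7}$$

*Proof:* We make $C\lambda$ successive *attempts*, each lasting $2u$ instants. The first starts at $\sigma$. Each later one starts as soon as the preceding one has ended and $z\ge\theta_0$.

Call an attempt starting at $s$ *favorable* if $\rho_j(s+2u)>2\rho_j(s)$, or if (4.7) holds throughout $[s+u,s+2u)$. We claim that an attempt is favorable with conditional probability at least $c$.

Put $a=u\rho_j(s)$. Generate the selections of $j$ by the events $\xi_t<p_j(t)$, where the $\xi_t$ are independent and uniform on $[0,1]$. Unless the rate doubles, $a/(2u)\le p_j(t)\le2a/u$ during the attempt. Fix a large constant $a_0$.

- If $a<a_0$, then with probability at least $c$ none of the $2u$ variables $\xi_t$ is below $2a/u$. Either the rate doubles or $z$ does not move.
- If $a\ge a_0$, the following event has probability at least $1/2$: at least $a/4$ of the first $u$ variables are below $a/(2u)$, and at most $8a$ of all $2u$ are below $2a/u$. Independently, the unread tape satisfies the event in (4.6), with $w=\lceil a/4\rceil$ and $Q=32$, with probability at least $c$. When both events occur, either the rate doubles or (4.7) holds on $[s+u,s+2u)$.

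This proves the claim. The rate can double at most $2\lambda$ times. For a large enough $C$, it follows that whp some attempt yields (4.7), provided that all the attempts fit into the allotted interval.

It remains to bound the waits between attempts. Parts (a) and (b) of Lemma 4.2 also hold conditionally for the increments after $\sigma$. Moreover, the probability that $j$ is selected during some attempt, at an instant with $u\rho_j<\lambda^{-2}$, is at most $C/\lambda$. Exclude this event.

Suppose an attempt ends at instant $e$ with $z(e)<\theta_0$. Then $j$ was selected during it, so $a'=u\rho_j(e)\ge\lambda^{-2}$. The attempt used at most $4a'+5\lambda\le C\lambda^3a'$ reactions, and hence
$$\theta_0-z(e)\le C\lambda^2\sqrt{a'}.$$
The next $\lambda^7u$ instants supply at least $\lambda^7a'/8$ reactions. By (4.5), the unread tape fails to restore $z\ge\theta_0$ within that many entries with probability at most $C\lambda^{-3/2}$.

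Summing over the attempts, whp every wait is at most $\lambda^7u$. The total time is then at most $C\lambda^8u<\lambda^9u$. □

We come to the main results, beginning with the lower bounds.

*Theorem 4.1:* Let $\pi\in\Omega$.

(a) For every resolution $n\ge1$, we have $K\ge cr^2/D$.

(b) Under (4.1), $K\ge cr\sqrt n$.

(c) Under (4.1), $K\ge r\sqrt n/h$ for every $h>0$ such that
$$\sum_{j\ge2}\frac{d_j}{h+\Delta_j}\le\frac r{\lambda^{12}\sqrt n}. \tag{4.8}$$

*Proof:* Condition on the event that the initial reactions to action 1 are all zero and those to action 2 are all one. Its probability is at least $\theta_0^{2n_0}\ge2\delta$. It therefore suffices to prove each bound for $T$ with conditional probability greater than $1/2$. On this event an action with estimate zero never leads, so its selection probability is at most $1/r$.

(a) Let $t=\min\{n,\lfloor r/4\rfloor\}$. With probability at least $3/4$, action 1 is not selected before $t$. If $t=n$, its probability is then zero and remains so, and $T=\infty$.

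Suppose instead that $t<n$. The expected number of inferior actions with a positive estimate at $t$ is at most $1+(n_0+1)D\le CD$. With probability at least $5/8$, therefore, the first $t$ leads are shared by at most $8CD$ inferior actions. One of them has $L_j(t)\ge cr/D$, and Lemma 4.1 applies.

(b) The set of actions with estimate one is initially nonempty and excludes action 1. It can only shrink, by one action at a time. By Lemma 3.1, whp it is empty at $k_1$.

Let $\sigma$ be the first instant at which this set has a single member $j$. That action leads at least until it is next selected. Put $s=\lfloor\sqrt n/4\rfloor$. If $\sigma\le k_1$ and $L_j(\sigma)<s$, then (4.2) bounds the probability of selecting $j$ in the next $s$ instants by $s(1/r+2s/n)\le3/8$. Thus $L_j(n)\ge s$ with probability at least $5/8-o(1)$, and Lemma 4.1 applies.

(c) Apply Lemma 4.4 with $j=2$, $\sigma=0$ and $u=\lfloor r/\lambda^{10}\rfloor$. Whp there are $u$ instants before $r/\lambda$ at which $H\ge\hat d_2\ge d_2$. Whp action 1 is not selected before $r/\lambda$, so inferior actions lead at all of them.

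If $T<r\sqrt n/h$, then $L_j(k_1)\le\sqrt n/h$ for every $j\ge2$. Lemma 4.2(c) then gives
$$u\le\sum_{j\ge2}I_j\min\Big\{\frac{\sqrt n}h,\frac{C\sqrt{n\lambda}}{\Delta_j}\Big\}\le C\sqrt{n\lambda}\sum_{j\ge2}\frac{I_j}{h+\Delta_j}.$$
By (4.4), (4.8) and Markov's inequality, the right side is whp at most $Cr\lambda^{-21/2}$. This is less than $u$, a contradiction. □

*Theorem 4.2:* Let $\pi\in\Omega$ and assume (4.1).

(a) $K\le Cr^2$.

(b) If $D\ge\theta_0r/2$, then $K\le Cr\sqrt{n\lambda}$.

(c) Under (2.2), the bound in (b) holds whenever $D\ge\lambda^2r/\sqrt n$.

*Proof:* By Lemma 3.1, at a cost of $\delta/2$ in probability we may restrict attention to runs with $k_0\le t_0$. From $k_0$ on, $H\ge d_2+\theta_0/2$. Let $F$ be the number of instants before $t_0$ with $H<d_2+\theta_0/2$. By (4.3) and Lemma 4.2(c),
$$T\le n+rF+Cr\sqrt{n\lambda}.$$
Since $F\le t_0$, part (a) follows. For the other parts it suffices to show that whp $F\le\sqrt n$.

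(b) By convexity, $\sum_{j\ge2}d_j^{n_0}\ge cr$. The variance argument of Lemma 4.3 shows that whp at least $cr$ actions have initial estimate one and differ from $J_k$ for all $k<t_0$. The number of selections before $t_0$ not made through $J_k$ has mean at most $t_0^2/n=o(r)$. So whp one of these actions is not selected before $t_0$, and $F=0$.

(c) Put $s=\lfloor\sqrt n\rfloor$ and $g=\lceil\lambda^{3/2}\rceil$, and fix $k\in[s,t_0]$. By Lemma 4.3 and Chernoff's bound, there are at least $g$ arrivals in $[k-s,k)$, except with probability $e^{-c\lambda^2}$.

Consider the first $g$ arriving actions. None led before arriving. By (4.2), at each instant of this interval, those that have already arrived have total probability at most $g/r+s/n$. Since $s(g/r+s/n)=o(g)$, the probability that all $g$ are selected again before $k$ is at most $e^{-g}$. If one of them is not, then $H(k)\ge1/(n_0+1)\ge d_2+\theta_0$. A union bound over $k$ gives $F\le s$. □

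With fewer than $r/\sqrt n$ rivals, arrivals are too rare for this argument. The next theorem shows that closely matched rivals nevertheless keep any one of their number from leading much longer than its share.

*Theorem 4.3:* Let $\pi\in\Omega$ satisfy (2.2), and assume (4.1). Let $N$ be an integer with
$$1\le N\le\frac r{\sqrt n},\qquad \Delta_{N+1}\le\frac{N\sqrt n}{\lambda^{60}r}.$$
Put $S=\sum_{j>N+1}d_j/\Delta_j$. Then
$$K\le\lambda^{60}\Big(\frac{r^2}N+r\sqrt n\,S\Big).$$

*Proof:* By Theorem 4.2(a), we may assume that $N>\lambda^{50}$. We may also assume that $S<\infty$. Put $B=\{2,\dots,N+1\}$ and
$$u=\lceil r/N\rceil,\qquad U=2\lambda^{40}u,\qquad y=\frac{\sqrt n}{\lambda^{14}u},\qquad y'=\frac{\sqrt n}{\lambda^{54}u}.$$
Then $u\ge\sqrt n$, $U\le r$, and $\Delta_j\le y'$ for all $j\in B$.

Divide time into windows $V_w=[wU,(w+1)U)$. Call an instant *high* if $H\ge d_2+y$. We first show that every window has many high instants. We then show that the actions leading at those instants keep $H$ above $d_2+y'$ throughout a later window. The deterministic estimates below are made on the event of Lemma 4.2.

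*Step 1: Whp every window starting before $t_0$ has at least $\lambda^{31}u/2$ high instants.*

Split the window into $\lambda^{31}$ blocks of length $2\lambda^9u$. By Lemma 4.3, arrivals from $B$ have conditional probability at least $c/u$ per instant. So, with conditional probability $1-o(1)$, some $j\in B$ arrives in the first half of a given block.

Immediately after this arrival, $L_j=0$ and $z=1-(n_0+1)d_j\ge\theta_0$. With conditional probability $1-o(1)$, Lemma 4.4 then supplies $u$ instants of the block that satisfy (4.7). At these instants,
$$Y_j\le C\lambda^9(1+u\rho_j),\qquad 1+u\rho_j\le C\lambda^9u^2/n.$$
Consequently
$$\hat d_j-d_j=\frac{z}{Y_j}\ge\frac{c\sqrt n}{\lambda^{27/2}u}\ge2y,$$
and these instants are high.

At least half the blocks succeed in this way, except with probability $e^{-c\lambda^{31}}$. A union bound over the windows completes the step.

Call a window *clean* if members of $B$ lead at $\lambda^{31}u/4$ or more of its high instants.

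*Step 2: Whp, for every clean window $V_w$ starting before $t_0$, we have $H\ge d_2+y'$ throughout $V_{w+2}$.*

Fix $w$ and a power of two $\ell$ with $1\le\ell\le\lambda^{15}u$. Say that $j\in B$ *enlists* at the first high instant $\sigma_j\in V_w$ at which it leads and
$$\ell\le L_j(\sigma_j)+1<2\ell.$$
Put
$$g=\Big\lceil\frac{\lambda^{30}u}{8\ell}\Big\rceil,\qquad a=\frac{\ell U}n,\qquad v_0=\begin{cases}\lceil a/4\rceil,&a\ge\lambda^2,\\1,&a<\lambda^2.\end{cases}$$
Call an enlisted action *good* if the part of its tape unread at $\sigma_j$ has centered partial sums at least $c_0\sqrt{v_0}$ at every index in $[v_0,\lambda^{26}v_0]$.

To count the good actions, generate the later reactions of the $i$-th enlisted action from the $i$-th of a supply of independent sequences of uniform variables. This leaves the law of the process unchanged. The identity of that action is determined by the first $i-1$ sequences and the randomness outside the supply. Given these, (4.6) shows that it is good with probability at least $c\lambda^{-13}$.

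Since $g\ge\lambda^{15}/8$, Chernoff's bound gives the following, except with probability $e^{-c\lambda^2}$: if $g$ actions enlist, then at least $cg\lambda^{-13}$ are good. Whp this holds for all $w$ and $\ell$ simultaneously.

Now let $V_w$ be clean. By Lemma 4.2(c), an inferior action leading at a high instant has $L_j+1\le\lambda^{15}u$. There are at most $2\lambda$ relevant values of $\ell$, so one of them accounts for at least $\lambda^{30}u/8$ high leads by members of $B$. Each action contributes at most $\ell$ of those leads. For this $\ell$, therefore, at least $g$ actions enlist.

The windows $V_w,V_{w+1},V_{w+2}$ contain only $3U$ instants. Hence some good action $j$ leads in them at most
$$\frac{3U}{cg\lambda^{-13}}\le C\lambda^{23}\ell$$
times. After $\sigma_j$ and until the end of $V_{w+2}$, this action satisfies
$$\frac\ell n\le p_j\le\frac1r+\frac{C\lambda^{23}\ell}n.$$

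Take $k\in V_{w+2}$ and put $v=Y_j(k)-Y_j(\sigma_j)$. Lemma 4.2(a) gives
$$a/2-5\lambda\le v\le C(\lambda+\lambda^{23}a).$$
Thus either $v=0$ or $v_0\le v\le\lambda^{26}v_0$. In the second case, since $v_0\le3\lambda^{55}u^2/n$, the mean of the $v$ new reactions is at least
$$d_j+\frac{c_0}{\lambda^{26}\sqrt{v_0}}\ge d_j+2y'\ge d_2+y'.$$
The mean of the earlier reactions is $\hat d_j(\sigma_j)\ge d_2+y$. In both cases $\hat d_j(k)\ge d_2+y'$, as required.

*Step 3: Counting the leads.*

As before, restrict attention to runs with $k_0\le t_0$. By Lemma 4.2(c), action 1 leads at most $C\sqrt{n\lambda}$ times before $k_0$. An action $j>N+1$ leads at no more than $CI_j\sqrt{n\lambda}/\Delta_j$ high instants. By (4.4) and Markov's inequality, whp the number of high instants before $k_0$ with a leader outside $B$ is at most $C\sqrt{n\lambda}\,(1+\lambda S)$.

By Step 1, each window that ends by $k_0$ and is not clean contains at least $U/(8\lambda^9)$ such instants. By Step 2, the number of instants before $k_0$ with $H<d_2+y'$ is therefore at most
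$$2U+\lambda^{11}\sqrt n\,(1+S).$$
There are no such instants from $k_0$ on. At the remaining instants, Lemma 4.2(c) allows each inferior action at most $C\sqrt{n\lambda}/y'\le\lambda^{55}u$ leads. Substituting these bounds in (4.3), and using $\sqrt n\le u\le2r/N$, proves the theorem. □

## V. Discussion

We first answer the question of Section II at a resolution of the order prescribed in [4].

*Corollary 5.1:* Let $2k_1\le n\le Cr\ln r$. For any two problems
$$\pi=(d_1,d,d,\dots,d),\qquad \pi'=(d_1',d',0,\dots,0)$$
in $\Omega$,
$$K(\pi,n)\le Cr^{3/2}\ln r,\qquad \inf_{n'\ge1}K(\pi',n')\ge cr^2.$$
Moreover, taking the supremum over all pairs in $\Omega$ with $\pi'$ easier than $\pi$,
$$c\,\frac{\sqrt r}{\ln r}\le\sup\frac{K(\pi',n)}{K(\pi,n)}\le C\sqrt{\frac r{\ln r}}.$$

*Proof:* The first two bounds are Theorems 4.2(b) and 4.1(a). With $d_1'\ge d_1$ and $d'\le d$, they give the lower bound on the supremum. Its upper bound follows from Theorems 4.2(a) and 4.1(b). □

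For example, for large $r$ the problem $(0.9,0.1,0,\dots,0)$, of size $0.8$, takes polynomially longer than $(0.6,0.5,\dots,0.5)$, of size $0.1$. By Theorem 4.1(b), no problem in $\Omega$ is solved faster than the latter, at the same resolution, by more than a factor $C\sqrt{\ln r}$.

Next we vary both the number of rivals and their spread. Fix $d_1$ and $d_2=d$ satisfying (2.1) and (2.2). For $0<a<1$ and $0\le b\le\infty$, put $N=\lfloor r^a\rfloor$ and
$$d_j=d\Big(1-\frac{j-2}{2N}\,r^{-b}\Big)\quad(2\le j\le N+1),\qquad d_j=0\quad(j>N+1).$$
The value $b=\infty$ gives $N$ equal rivals. Decreasing either $a$ or $b$ makes the problem easier and leaves its size unchanged.

*Corollary 5.2:* Let $n\ge2k_1$ and $n=r^{1+o(1)}$. Then $K=r^{f(a,b)+o(1)}$, where $f$ is given in Table I.

TABLE I

| Region | Rivals | $f(a,b)$ |
|---|---|---|
| $a>1/2$ | many | $3/2$ |
| $a<1/2<a+b$ | few and closely matched | $2-a$ |
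| $a+b<1/2$ | few and separated | $2$ |

*Proof:* Here $D$ has order $N$. The first row follows from Theorems 4.1(b) and 4.2(c). The second follows from Theorem 4.1(a) and Theorem 4.3, in which $S=0$.

For the third row, take $h=2\lambda^{12}\sqrt n/r$. Separating the term $j=2$ and summing a harmonic series gives
$$\sum_{j\ge2}\frac{d_j}{h+\Delta_j}\le\frac1h+C\lambda r^{a+b}\le\frac r{\lambda^{12}\sqrt n}.$$
Theorem 4.1(c) yields $K\ge r^2/(2\lambda^{12})$, and Theorem 4.2(a) gives the upper bound. □

Throughout the table, an easier problem has an exponent at least as large. The exponent also jumps across the line $a+b=1/2$. With $r^{0.4}$ equal rivals, the time is $r^{1.6+o(1)}$. Lowering their reward probabilities as above, each by less than $r^{-0.09}$, raises it to $r^{2-o(1)}$. In that phase a single wrong action can collect a share $r^{-o(1)}$ of the probability. The criterion (4.8) resembles the condensation criterion for preferential attachment with fitness [13].

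*Remark 5.1:* The quantity $K$ refers to the algorithm's own stopping rule, which corresponds to the limit $\epsilon\to0$ in [4]. The slowdown in Corollary 5.1 also holds, at the common resolution $n$, for any allowed error $\epsilon\le r/(10n)$. This threshold has order $1/\ln r$. Indeed, for $\pi'$ the proof of Theorem 4.1(a) gives $p_2(t)\ge t/n$ at $t=\lfloor r/4\rfloor$, and at least $t/(2n)$ remains for another $rt/2$ iterations. We do not claim a slowdown for fixed $\epsilon$ as $r\to\infty$.

## VI. Conclusion

The size of a problem gives a sufficient running time for the discretized pursuit algorithm, but it can rank two problems in the wrong order by a factor $r^{1/2-o(1)}$. The continuous version has no such reversal at its prescribed step sizes. It removes a fixed fraction of every wrong probability, so only their sum matters. The discretized version removes a fixed amount from each, so it must wait for the largest.

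The powers of $\ln r$ have not been optimized, and the boundary lines of Table I are not covered. Our general upper and lower bounds do not meet for every problem, notably when the rivals accumulate near $d_2$ on many scales. Corollary 5.1 does not need (2.2), but we do not know the intermediate exponents when that condition fails.
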